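\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\NZ}{\mathcal N_{\mathcal Z}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\one}{\mathbf 1}

\title{Tight Tensor-Oracle Complexity of\\ Nearly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the rate of tensor extragradient methods can be improved when monotonicity holds only up to a small error.
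Let $p\ge2$, let the $(p-1)$-th derivative of the operator $F$ be $\nu$-H\"older continuous on a compact convex set of diameter at most $D$, and put $q=p+\nu$.
If $\ip{F(z)-F(u)}{z-u}\ge-\eta$ with $\eta\le\epsilon/2$, then the dimension-free oracle complexity of finding an $\epsilon$-weak solution is $\Theta(\epsilon^{-2/(3q-4)}+\eta^{(q-2)/q}/\epsilon)$.
The lower bound covers all randomized methods that query feasible points.
Hence the bound $\OO(\epsilon^{-2/q})$ of Liu, Lui and Luo, which remains valid for these operators, is optimal when $\eta$ is proportional to $\epsilon$.
For operators within uniform distance $\delta\le\epsilon/(4D)$ of a monotone one, the complexity is $\Theta(\epsilon^{-2/(3q-4)}+\delta^{(q-2)/(q-1)}/\epsilon)$.
One deterministic method attains both bounds without knowing $\nu$, $\eta$, $\delta$ or the H\"older constant.
We also find the optimal exponent when the violation of monotonicity is at most $\frac\epsilon2(\|z-u\|/D)^\alpha$ with $0<\alpha<2$.
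Only oracle calls are counted.
\end{abstract}

\section{Introduction}

Given a compact convex set $\Z\subset\R^d$ and a continuous operator $F:\Z\to\R^d$, the variational inequality (VI) asks for a point of
\begin{align}\label{eq:VI}
\VI_\Z(F)=\{z^*\in\Z:\ \ip{F(z^*)}{z-z^*}\ge0\ \text{ for all }z\in\Z\}.
\end{align}
Convex programs, zero-sum games and many equilibrium models lead to this problem with a monotone $F$~\cite{FP}.
A standard measure of accuracy is the weak gap $m(z)=\max_{u\in\Z}\ip{F(u)}{z-u}$.

For Lipschitz monotone operators, extragradient steps reach weak gap $\epsilon$ after $\OO(\epsilon^{-1})$ evaluations~\cite{Nem}.
With a Lipschitz $(p-1)$-th derivative, Newton and tensor versions of these steps lower the exponent to $2/(p+1)$~\cite{MS,BL,Adil,LJ}, which is tight for methods obeying certain span conditions~\cite{Adil,LJ}.
Liu, Lui and Luo~\cite{LLL} treated a $\nu$-H\"older continuous $(p-1)$-th derivative.
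With $q=p+\nu$, their method $\nu$-RTEG needs $\OO(\epsilon^{-2/q})$ calls.
For unknown $\nu$ they proved the weaker bound $\OO(\epsilon^{-2p/((p+1)(q-1))})$, and they asked whether this loss can be avoided.

The exponent $2/(p+1)$ has since been beaten by anchoring.
For $\nu=1$, Chen et al.~\cite{ChenH} obtained the exponent $1/p$.
Then H.~Zhang et al.~\cite{HZ}, X.~Zhang et al.~\cite{XZ}, and Jiang and Yoon~\cite{JY} obtained $2/(3p-1)$, with no logarithmic factor in~\cite{XZ}.
A lower bound with this exponent was proved in~\cite{ChenL} for a class of tensor methods.
For the tangent residual, it is known for all deterministic~\cite{HZ,JY} and randomized~\cite{HZ} methods.

The two lines of work use monotonicity in different ways.
The anchored analyses apply it to consecutive iterates, with growing weights.
The analysis of $\nu$-RTEG needs it only to turn an averaged inequality into a bound on $m$.
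Its guarantee therefore loses just an additive $\eta$ if
\begin{align}\label{eq:eta}
\ip{F(z)-F(u)}{z-u}\ge-\eta\qquad\text{for all }z,u\in\Z.
\end{align}
This condition holds, for example, when $F$ selects $\eta/2$-subgradients of a convex function.
It also holds, with $\eta=2\delta D$, when $F$ is a smooth surrogate within distance $\delta$ of a monotone operator and $\Z$ has diameter $D$.
For first-order convex minimization, Devolder, Glineur and Nesterov~\cite{DGN} showed that acceleration forces oracle errors to accumulate.
Their oracle does not return the exact derivatives of a smooth function, and neither does the inexact-Jacobian oracle for VIs in~\cite{Aga}.
Under \eqref{eq:eta}, the derivatives and the smoothness are exact, and only monotonicity is approximate.

In this paper, we show that no method with the error tolerance of $\nu$-RTEG has a better dimension-free rate, and we find the whole trade-off between rate and tolerance.
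The results below count oracle calls at feasible points, with the dimension unrestricted and with $D$ and the H\"older constant fixed.
\begin{itemize}
\item Under \eqref{eq:eta} with $\eta\le\epsilon/2$, every randomized method needs $\Omega(\epsilon^{-2/(3q-4)}+\eta^{(q-2)/q}/\epsilon)$ calls. For $\eta$ proportional to $\epsilon$, this is $\Omega(\epsilon^{-2/q})$. If $F$ is within $\delta\le\epsilon/(4D)$ of a monotone operator, the second term becomes $\delta^{(q-2)/(q-1)}/\epsilon$. The hard instances are built from the running minimum of the coordinates.
\item A universal method matches both bounds up to factors depending only on $p$. Besides $\Z$, its inputs are $p$, $D$ and $\epsilon$. The case $\eta=\delta=0$ answers the question of~\cite{LLL}.
\item If the violation at distance $t$ is at most $\frac\epsilon2(t/D)^\alpha$ with $0<\alpha<2$, the optimal exponent is $\max\{\frac{2-\alpha}{q-\alpha},\frac2{3q-4}\}$. Here the bounds match up to a polylogarithmic factor for $\alpha<4/3$, and up to $\epsilon^{-o(1)}$ otherwise.
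\end{itemize}
Table~\ref{tab:main} places these bounds next to the earlier ones.

\begin{table}[t]
\caption{Oracle complexity with $q=p+\nu$. The second row concerns the tangent residual and the other rows concern gap functions. Rows four and five assume $\eta\le\epsilon/2$ and $\delta\le\epsilon/(4D)$.}
\label{tab:main}
\centering\scriptsize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lcccl@{}}
\toprule
Violation of monotonicity & $\nu$ & Complexity & Lower bound covers & Reference\\
\midrule
none & $1$ & $\Theta(\epsilon^{-2/(p+1)})$ & span methods & \cite{Adil,LJ}\\
none & $1$ & $\Theta(\epsilon^{-2/(3p-1)})$ & randomized methods & \cite{HZ,XZ}\\
none & $[0,1]$ & $\OO(\epsilon^{-2/q})$ & & \cite{LLL}\\
additive $\eta$ & $[0,1]$ & $\Theta(\epsilon^{-2/(3q-4)}+\eta^{(q-2)/q}/\epsilon)$ & randomized methods & Cor.~\ref{cor:lower}, Thm.~\ref{thm:upper}\\
uniform distance $\delta$ & $[0,1]$ & $\Theta(\epsilon^{-2/(3q-4)}+\delta^{(q-2)/(q-1)}/\epsilon)$ & randomized methods & Cor.~\ref{cor:lower}, Thm.~\ref{thm:upper}\\
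$\frac\epsilon2(t/D)^\alpha$, $0<\alpha<4/3$ & $[0,1]$ & $\widetilde\Theta(\epsilon^{-(2-\alpha)/(q-\alpha)})$ & randomized methods & Cor.~\ref{cor:lower}, Thm.~\ref{thm:power}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the oracle model and the operator classes.
The lower bounds are proved in Section~\ref{sec:lower}, and the universal method is analyzed in Section~\ref{sec:upper}.
Section~\ref{sec:power} handles violations that depend on the distance.
Section~\ref{sec:disc} relates the results to the known exponents and states their limits.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, or induced by the Euclidean norm, unless marked otherwise.
We write $P_\Z$ for the projection onto $\Z$, $\NZ$ for its normal cone, and $B(c,r)$ for a closed ball.
Throughout, $p\ge2$ is an integer, $\nu\in[0,1]$, $q=p+\nu$ and $0^0=1$.
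Implied constants depend only on $p$ unless we say otherwise.

\begin{definition}[Oracle model]
A call at $z\in\Z$ returns $F(z),\dots,\nabla^{p-1}F(z)$.
A method knows $\Z$. It chooses its queries and its output in $\Z$ as functions of the earlier answers.
A randomized method also uses an independent seed, and its rules are measurable.
The output $\bar z$ is an \emph{$\epsilon$-weak solution} if $m(\bar z)\le\epsilon$.
\end{definition}

As in~\cite{LLL}, a VI whose operator is a known model is solved exactly at no cost.
Solutions exist for every continuous operator on a nonempty compact convex set~\cite{FP}.

\begin{assumption}\label{ass:smooth}
The set $\Z$ is nonempty, compact and convex, with diameter at most $D$.
The operator $F$ is $C^{p-1}$ near $\Z$, and $\|\nabla^{p-1}F(z)-\nabla^{p-1}F(u)\|\le H\|z-u\|^\nu$ on $\Z$, where $H>0$.
\end{assumption}

By Taylor's formula~\cite[Lemma~2.5]{LLL}, the model $\bar F(u;z)=\sum_{i<p}\frac1{i!}\nabla^iF(z)[u-z]^i$ then satisfies
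\begin{align}\label{eq:taylor}
\|F(u)-\bar F(u;z)\|\le H\|u-z\|^{q-1}.
\end{align}
In place of monotonicity we use one of the next two conditions.

\begin{assumption}\label{ass:near}
There are $\eta,\delta\ge0$ and a map $G:\Z\to\R^d$ such that $\|F(z)-G(z)\|\le\delta$ and $\ip{G(z)-G(u)}{z-u}\ge-\eta$ for all $z,u\in\Z$.
\end{assumption}

\begin{assumption}\label{ass:power}
There are $\mu\ge0$ and $\alpha\in(0,2)$ such that $\ip{F(z)-F(u)}{z-u}\ge-\mu\|z-u\|^\alpha$ for all $z,u\in\Z$.
\end{assumption}

We say that $F$ has \emph{defect} $\omega$, a nonnegative nondecreasing function, if $\ip{F(z)-F(u)}{z-u}\ge-\omega(\|z-u\|)$ on $\Z$.
The same inequality then holds for elements of $F+\NZ$.
Each of the two conditions gives a defect and a \emph{critical radius} $\rho$:
\begin{align*}
\text{Assumption~\ref{ass:near}:}&\quad \omega(t)=\eta+2\delta t,&&\rho=\max\{(\eta/H)^{1/q},(\delta/H)^{1/(q-1)}\},\\
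\text{Assumption~\ref{ass:power}:}&\quad \omega(t)=\mu t^\alpha,&&\rho=(\mu/H)^{1/(q-\alpha)}.
\end{align*}
The complexity bounds are expressed through
\begin{align}\label{eq:C}
Q=\frac{HD^q}{\epsilon},\qquad \CC=Q^{2/(3q-4)}+Q\Big(\frac\rho D\Big)^{q-2},
\end{align}
and they concern the regime
\begin{align}\label{eq:regime}
Q\ge1,\qquad \omega(D)\le\epsilon/2.
\end{align}
In this regime, each expression defining $\rho$ is at most $DQ^{-1/q}$.

The upper bounds rest on two elementary facts.
First, for points $x_k\in\Z$ and weights $\pi_k\ge0$ summing to one, the definition of the defect gives
\begin{align}\label{eq:cert}
m\Big(\sum_k\pi_kx_k\Big)\le\Gamma+\omega(D),\qquad\text{where }\ \Gamma=\max_{u\in\Z}\sum_k\pi_k\ip{F(x_k)}{x_k-u}.
\end{align}
The number $\Gamma$ is computable from the values $F(x_k)$. It does not decrease when $F(x_k)$ is replaced by some $v_k\in F(x_k)+\NZ(x_k)$.
Second, for $c,x,u\in\Z$ and $g\in\R^d$, expanding $\|c-g-u\|^2$ gives
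\begin{align}\label{eq:eg}
\|P_\Z(c-g)-u\|^2\le\|c-u\|^2-2\ip g{x-u}+\|g+x-c\|^2-\|x-c\|^2.
\end{align}

We now check that the method of~\cite{LLL} tolerates a defect.

\begin{lemma}\label{lem:rteg}
Suppose that Assumption~\ref{ass:smooth} holds and $F$ has defect $\omega$.
After $K$ iterations, the output of $\nu$-RTEG~\cite[Algorithm~1]{LLL} satisfies $m(\bar z_K)\le\omega(D)+\OO(HD^qK^{-q/2})$.
\end{lemma}

\begin{proof}
The method averages points $z_{k+1/2}$ with weights proportional to $\gamma_k^{-1}$, where $\gamma_k\le2Hr_k^{q-2}$ and $r_k=\|z_{k+1/2}-z_k\|$.
(If $r_k=0$, then $z_k\in\VI_\Z(F)$ and $m(z_k)\le\omega(D)$, so we stop there.)
Before it uses monotonicity, the proof of~\cite[Lemma~2.6]{LLL} shows that, for all $u\in\Z$,
\[
\gamma_k^{-1}\ip{F(z_{k+1/2})}{z_{k+1/2}-u}+\tfrac14r_k^2\le\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2 .
\]
Thus $\Gamma\sum_k\gamma_k^{-1}\le\frac12D^2-\frac14\sum_kr_k^2$.
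If $\sum_kr_k^2>2D^2$, then $\Gamma\le0$.
Otherwise Jensen's inequality gives $\sum_k\gamma_k^{-1}\ge\frac K{2H}(2D^2/K)^{-(q-2)/2}$.
In both cases \eqref{eq:cert} proves the claim.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

The lower bounds in~\cite{JR,HZ,JY} use a chain of $n$ coordinates in which every link has a flat zone of width about $r$.
The losses in these zones add up, which restricts $r$ to the order $Dn^{-3/2}$.
We need flat zones as wide as $Dn^{-1/2}$, with a total violation of monotonicity comparable to that of a single link.
A running minimum achieves this, because it passes through the flat zone at most once.

Fix $n\ge1$ and $b\ge16$. For $x\in\R^n$, define
\begin{align}\label{eq:R}
\underline x_0=b,\qquad \underline x_i=\min\{b,x_1,\dots,x_i\},\qquad R_i(x)=\underline x_i-\underline x_{i-1}\quad(1\le i\le n).
\end{align}
Let $\theta(t)=\max\{0,4-|t-2|\}$ and $g(t)=t-\theta(t)$.
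The function $g$ is nondecreasing and $2$-Lipschitz. It equals $-2$ on $[-2,2]$ and equals $t$ outside $(-2,6)$.
Applying $g$ to each coordinate, we set
\[
\Psi^{\rm gate}(x)=R(g(x)),\qquad \Psi^{\rm shift}(x)=R\big(x+(4,8,\dots,4n)\big).
\]
The second operator uses the classical offsets of Nemirovski and Yudin~\cite{NY}. We use it only when $b\ge48n$.

\begin{lemma}\label{lem:chain}
Both operators $\Psi\in\{\Psi^{\rm gate},\Psi^{\rm shift}\}$ are $4$-Lipschitz and have the following properties.
\begin{enumerate}
\item[(a)] $\Psi_i(x)$ depends only on $x_1,\dots,x_i$. If $|x_j|\le2$ for all $j\ge t$, then $\Psi_j(x)=0$ for all $j>t$.
\item[(b)] $\Psi_i(x)\le0$, with equality if $x_i\ge b$. Moreover, $-\sum_i\Psi_i(x)\ge\frac{11}{12}b-x_n$.
\end{enumerate}
The operators $R$ and $\Psi^{\rm shift}$ are monotone, and for all $x,y\in\R^n$,
\begin{align}\label{eq:gate}
\|\Psi^{\rm gate}(x)-R(x)\|\le8,\qquad \ip{\Psi^{\rm gate}(x)-\Psi^{\rm gate}(y)}{x-y}\ge-96.
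\end{align}
\end{lemma}

\begin{proof}
We have $R(x)\le0$, $x-\underline x\ge0$ and $\ip{R(x)}{x-\underline x}=0$.
Hence $\ip{R(x)-R(y)}{(x-\underline x)-(y-\underline y)}\ge0$.
With $s_i=\underline x_i-\underline y_i$ and $s_0=0$, this gives
\begin{align}\label{eq:coco}
\ip{R(x)-R(y)}{x-y}\ge\sum_{i=1}^n(s_i-s_{i-1})s_i=\tfrac12s_n^2+\tfrac12\|R(x)-R(y)\|^2 .
\end{align}
So $R$ is monotone and $2$-Lipschitz. The Lipschitz bounds and the monotonicity of $\Psi^{\rm shift}$ follow.

Under the hypothesis in (a), for $j>t$ we have $g(x_j)=g(x_t)$ and $x_j+4j\ge x_t+4t$. Thus the running minimum does not drop after index $t$.
For (b), use $g(x_i)=x_i$ for $x_i\ge b$, the bound $-\sum_iR_i(x)=b-\underline x_n\ge b-x_n$, and the inequalities $g(t)\le t$ and $4n\le b/12$, respectively.

Now let $\Psi=\Psi^{\rm gate}$.
Since $g$ is nondecreasing and $g(b)=b$, the running minimum of $g(x)$ is $g(\underline x_i)$.
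Therefore $\Psi_i(x)-R_i(x)=\theta(\underline x_{i-1})-\theta(\underline x_i)$.
The sequence $\underline x_i$ is nonincreasing, so $\|\Psi(x)-R(x)\|_1$ is at most the total variation of $\theta$, which is $8$.

Put $\Delta=\|\Psi(x)-\Psi(y)\|$. From $x=g(x)+\theta(x)$ and \eqref{eq:coco},
\[
\ip{\Psi(x)-\Psi(y)}{x-y}\ge\tfrac12\Delta^2+\ip{\Psi(x)-\Psi(y)}{\theta(x)}+\ip{\Psi(y)-\Psi(x)}{\theta(y)}.
\]
Consider the middle term on the right, and let $I=\{i:\Psi_i(x)\theta(x_i)\ne0\}$.
An index outside $I$ contributes $-\Psi_i(y)\theta(x_i)\ge0$.
The first index of $I$, if any, contributes at least $-4\Delta$.
At every $i\in I$, the running minimum of $g(x)$ equals $g(x_i)\in[-2,6]$.
Hence the drops $|\Psi_i(x)|$ at the remaining indices of $I$ sum to at most $8$, and these indices contribute at least $-32$ in total.
The last term is bounded in the same way.
The right side is thus at least $\frac12\Delta^2-8\Delta-64\ge-96$.
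\end{proof}

We smooth these operators by convolution, as is done for convex functions in~\cite{AH,Garg}.
A product kernel moves each coordinate by at most one, and its derivative bounds do not depend on $n$.

\begin{lemma}\label{lem:smooth}
Let $\xi\in\R^n$ have independent coordinates with density $\varphi(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$.
There is $L\ge96$, depending only on $p$, such that for every $4$-Lipschitz $\Psi:\R^n\to\R^n$, the $C^\infty$ map $\widetilde\Psi(x)=\mathbb E\,\Psi(x-\xi)$ satisfies
\[
\|\nabla^{p-1}\widetilde\Psi(x)-\nabla^{p-1}\widetilde\Psi(y)\|\le L\min\{1,\|x-y\|\}\le L\|x-y\|^\nu .
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the density of $\xi$, and let $\psi_k=\varphi^{(k)}/\varphi$ on $(-1,1)$.
Each $\psi_k$ is a rational function with poles only at $\pm1$, so $\mathbb E\psi_k(\xi_1)^2<\infty$.
Also $\mathbb E\psi_k(\xi_1)=\int\varphi^{(k)}=0$ for $k\ge1$.
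For a unit vector $h$ and $j\ge0$,
\[
\frac{\nabla^j\Phi(\xi)[h]^j}{\Phi(\xi)}=\sum_{k_1+\dots+k_n=j}j!\prod_{i=1}^n\frac{h_i^{k_i}\psi_{k_i}(\xi_i)}{k_i!}.
\]
Group the terms by their support $I=\{i:k_i>0\}$.
By independence, terms with different supports are orthogonal in $L^2$.
Each support carries at most $2^j$ terms, and each of them has $L^2$ norm at most $c_j\prod_{i\in I}|h_i|$, where $c_j$ depends only on $j$.
The second moment of the sum is therefore at most
\[
4^jc_j^2\sum_I\prod_{i\in I}h_i^2\le4^jc_j^2\prod_i(1+h_i^2)\le4^jc_j^2e .
\]
It follows that $\int|\nabla^j\Phi[h]^j|\le2^{j+1}c_j$.
The map $\nabla^j\widetilde\Psi[h]^j=\Psi*(\nabla^j\Phi[h]^j)$ is then $2^{j+3}c_j$-Lipschitz, which bounds $\|\nabla^{j+1}\widetilde\Psi[h]^{j+1}\|$.
By polarization, $\|\nabla^{j+1}\widetilde\Psi\|$ is bounded in terms of $j$ alone.
Apply this with $j=p-2$ and $j=p-1$.
\end{proof}

It remains to hide the chain by a random rotation, following~\cite{WS,CDHS}.

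\begin{theorem}\label{thm:lower}
Let $H,D>0$, let $N\ge0$ be an integer, put $n=N+1$, and let $0<r\le D/(96\sqrt n)$.
Let $\Z=B(0,D/2)\subset\R^d$ with $d\ge n+n^2D^2/r^2$.
For every randomized method making at most $N$ calls, there is an operator $F$ satisfying Assumption~\ref{ass:smooth} such that
\begin{enumerate}
\item[(i)] $F$ has defect $\omega(t)=Hr^{q-2}\min\{r,t\}^2$;
\item[(ii)] $F$ is within uniform distance $Hr^{q-1}$ of a monotone operator;
\item[(iii)] some point of $\Z$ has weak gap zero;
\end{enumerate}
and, with probability at least $3/4$, the output $\bar z$ satisfies
\begin{align}\label{eq:lower}
m(\bar z)\ge\frac{Hr^{q-2}D^2}{540\,L\,n}.
\end{align}
If $r\le D/(288n^{3/2})$, then $F$ can be chosen monotone.
The statement remains true if each call returns the derivatives of all orders.
\end{theorem}

\begin{proof}
Put $b=D/(6r\sqrt n)\ge16$ and $\lambda=Hr^{q-1}/L$.
If $r\le D/(288n^{3/2})$, then $b\ge48n$ and we take $\Psi=\Psi^{\rm shift}$. Otherwise we take $\Psi=\Psi^{\rm gate}$.
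For $U\in\R^{d\times n}$ with orthonormal columns $u_1,\dots,u_n$, define
\[
F(z)=\lambda U\widetilde\Psi(U^\top z/r).
\]
Lemma~\ref{lem:smooth} gives the H\"older constant $\lambda Lr^{1-q}=H$.
Averaging over translations preserves monotonicity, Lipschitz constants, and both bounds in \eqref{eq:gate}, with $R$ replaced by $\widetilde R$.
So $F$ is within $8\lambda$ of a monotone operator and has defect $\min\{96\lambda r,4\lambda t^2/r\}$.
Since $L\ge96$, this proves (i) and (ii).

By Lemma~\ref{lem:chain}(b), $\widetilde\Psi_i(y)\le0$, with equality if $y_i\ge2b$. Since $\mathbb E\xi_n=0$, we get
\begin{align}\label{eq:minty}
\ip{\widetilde\Psi(y)}{y-3b\one}\ge-b\sum_i\widetilde\Psi_i(y)\ge b\max\{0,\tfrac{11}{12}b-y_n\}.
\end{align}
The point $z^\circ=3brU\one$ has norm $D/2$, and \eqref{eq:minty} shows that $m(z^\circ)=0$. This proves (iii).

Next, let $z\in\Z$ satisfy $|\ip{u_n}z|<r$. Put $u=\frac78z+\frac18z^\circ\in\Z$ and $y=U^\top u/r$.
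Then $y_n\le1+\frac38b\le\frac7{16}b$ and $z-u=\frac17(u-z^\circ)$. By \eqref{eq:minty},
\begin{align}\label{eq:unfinished}
m(z)\ge\frac{\lambda r}7\ip{\widetilde\Psi(y)}{y-3b\one}\ge\frac{\lambda r}{7}\cdot\frac{23}{48}b^2\ge\frac{\lambda rb^2}{15}=\frac{Hr^{q-2}D^2}{540Ln}.
\end{align}

Finally, let $F_t(z)=\lambda\sum_{i\le t}\widetilde\Psi_i(U^\top z/r)u_i$.
By Lemma~\ref{lem:chain}(a), $F_t$ is determined by $u_1,\dots,u_t$, and $F=F_t$ on the open set
\[
O_t=\{z:|\ip{u_j}z|<r\ \text{ for all }j\ge t\}.
\]
Draw $U$ uniformly. We may assume that the method makes exactly $N$ calls.
Run it with its $t$-th query $z_t$ answered from $F_t$, and call the output $z_n$.
Then $z_t$ is a function of the seed and of $u_1,\dots,u_{t-1}$.
Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$.
By Chebyshev's inequality,
\[
\Pr\big(|\ip{u_j}{z_t}|\ge r\big)\le\frac{D^2}{4r^2(d-n)}\le\frac1{4n^2}.
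\]
With probability at least $3/4$, therefore, $z_t\in O_t$ for all $t\le n$.
On this event, induction on $t$ shows that the run coincides with the run on $F$, whatever derivatives are returned, and \eqref{eq:unfinished} applies to $z_n$.
By Fubini's theorem, some fixed $U$ gives the same probability over the seed alone.
For a deterministic method no measurability is needed, since we can choose $u_t$ orthogonal to $z_1,\dots,z_t$ and $u_1,\dots,u_{t-1}$.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix the parameters of Assumption~\ref{ass:smooth} and of either Assumption~\ref{ass:near} or Assumption~\ref{ass:power}, subject to \eqref{eq:regime}.
Suppose that a method with $N$ calls finds an $\epsilon$-weak solution with probability at least $1/2$ on every such instance, in every dimension.
Then $N+1=\Omega(\CC)$.
\end{corollary}

\begin{proof}
The monotone instance with $r=D/(288n^{3/2})$ gives $n=\Omega(Q^{2/(3q-4)})$. This suffices if $\rho=0$.
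Otherwise take $r=\min\{\rho,D/(96\sqrt n)\}$.
The instance satisfies Assumption~\ref{ass:near} by (i) if $Hr^q\le\eta$, and by (ii) if $Hr^{q-1}\le\delta$.
For Assumption~\ref{ass:power}, use $Hr^{q-2}\min\{r,t\}^2\le Hr^{q-\alpha}t^\alpha\le\mu t^\alpha$.
Now \eqref{eq:lower} gives $n=\Omega(\min\{Q(\rho/D)^{q-2},Q^{2/q}\})$.
The first entry is the smaller one, because $\rho\le DQ^{-1/q}$.
\end{proof}

When $\eta$ is a fixed fraction of $\epsilon$, we have $\CC\asymp Q^{2/q}$.
Lemma~\ref{lem:rteg} and Corollary~\ref{cor:lower} then show that $\nu$-RTEG is optimal up to a constant factor.
The next corollary gives the price of any faster rate.

\begin{corollary}\label{cor:amplify}
Let $\beta,\kappa\ge0$. Suppose that a family of $N$-call methods, which may depend on all parameters, guarantees
\[
m(\bar z)=\OO(HD^qN^{-\beta}+N^\kappa\eta)
\]
with probability at least $1/2$, for all $N$, $d$ and $\eta$, under Assumptions~\ref{ass:smooth} and~\ref{ass:near} with $\delta=0$.
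Then $\beta\le\frac q2+\frac{q-2}2\kappa$.
If instead $\eta=0$ and the error term is $N^\kappa\delta D$, then $\beta\le q-1+(q-2)\kappa$.
\end{corollary}

\begin{proof}
We may assume $\beta>q/2$. Put $s=q$ in the first case and $s=q-1$ in the second.
For large $N$, Theorem~\ref{thm:lower} applies with $r=DN^{-(\beta+\kappa)/s}$.
With $\eta=Hr^q$ or $\delta=Hr^{q-1}$, the guarantee is $\OO(HD^qN^{-\beta})$.
Comparison with \eqref{eq:lower} gives $\beta\le1+(\beta+\kappa)(q-2)/s$, which rearranges to the two claims.
\end{proof}

\section{Universal Anchored Tensor Method}\label{sec:upper}

In this section, we match Corollary~\ref{cor:lower} under Assumption~\ref{ass:near}.
The extrapolated starting point and the potential function come from the anchored methods of~\cite{HZ,XZ,JY}, and the polynomial step schedule follows~\cite{XZ}.
Those methods bound the residual of the last iterate, and a defect accumulates in that bound.
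We use the potential only to control the cost of the proximal steps.
Accuracy comes from averaging, made possible by an extragradient correction as in~\cite{SS,LLL}.
Throughout,
\[
\tau=\frac1{15p},\qquad\sigma=\frac32\tau=\frac1{10p}.
\]

We first compute approximate proximal points from steps confined to a ball, a device used for minimization in~\cite{Ball}.
Fix $a>0$ and $y\in\R^d$.
A \emph{ball step} with center $c\in\Z$ and radius $r$ is a triple $(x,v,\gamma)$ with $x\in\Z\cap B(c,r)$, $v\in F(x)+\NZ(x)$ and $\gamma\ge0$, such that
\begin{align}\label{eq:ball}
\gamma=0\ \text{ if }\|x-c\|<r,\qquad \|E\|\le\frac{\tau r}2,\quad\text{where }E=av+x-y+\gamma(x-c).
\end{align}

\begin{algorithm}[t]
\caption{$\mathrm{Prox}(a,y,\tilde x)$}\label{alg:prox}
\begin{algorithmic}[1]
\STATE $c_0=P_\Z(\tilde x)$
\FOR{$j=0,1,\dots$}
\STATE Compute a ball step $(x_j,v_j,\gamma_j)$ with center $c_j$ and radius $r_j$
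\STATE If $\gamma_j\le\tau$, return $(x_j,v_j)$
\STATE $c_{j+1}=P_\Z(c_j-g_j/\gamma_j)$, where $g_j=av_j+x_j-y$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prox}
Suppose that $r_0\ge r_1\ge\dots\ge r>0$ and that $F$ has a defect with $a\omega(t)\le t^2/2+\tau r^2/8$ for all $t\ge0$.
Then Algorithm~\ref{alg:prox} stops at some index $J$, and its output $(x,v)$ satisfies
\[
J\le\frac{4\|x-\tilde x\|^2}{r^2},\qquad\|x-c_J\|\le\|x-\tilde x\|,\qquad\|av+x-y\|\le\sigma r_J .
\]
\end{lemma}

\begin{proof}
Let $u\in\Z$ and $g\in a(F+\NZ)(u)+u-y$. With $t=\|x_j-u\|$,
\[
\ip{g_j}{x_j-u}\ge t^2-a\omega(t)-\|g\|t\ge-\tfrac12\|g\|^2-\tfrac18\tau r^2 .
\]
If $\gamma_j>\tau$, then $\|x_j-c_j\|=r_j$ and $\|g_j/\gamma_j+x_j-c_j\|\le r_j/2$. So \eqref{eq:eg} yields
\begin{align}\label{eq:fejer}
\|c_{j+1}-u\|^2\le\|c_j-u\|^2-\tfrac12r_j^2+\|g\|^2/\tau .
\end{align}
A solution $u$ of the VI for $x\mapsto aF(x)+x-y$ allows $g=0$. Hence the loop stops.
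At the last index, \eqref{eq:ball} and $\gamma_J\le\tau$ give $\|av+x-y\|\le\sigma r_J$.
Now use \eqref{eq:fejer} with $u=x$ and $g=av+x-y$.
Since $\|g\|^2/\tau\le\frac94\tau r_j^2\le\frac14r_j^2$ for $j<J$, we obtain
\[
\|c_J-x\|^2+Jr^2/4\le\|c_0-x\|^2\le\|\tilde x-x\|^2 .\qedhere
\]
\end{proof}

We turn to the outer iteration. Given $A>0$ and an integer $K\ge1$, let
\[
A_k=A\binom{k+p-1}{p}\Big/\binom{K+p-1}{p},\qquad\beta_k=\frac p{k+p-1},\qquad a_k=\beta_kA_k=A_k-A_{k-1}.
\]
Then $A_0=0$, $A_K=A$ and $1/k\le\beta_k\le p/k$.
The steps $a_k$ are proportional to $k(k+1)\cdots(k+p-2)$, so they increase and satisfy $a_k/a_K\le(\beta_K/\beta_k)^{p-1}$.
As $q-2\le p-1$, for $k\le K$ we have
\begin{align}\label{eq:sched}
a_k\beta_k^{q-2}\le a_K\beta_K^{q-2},\qquad\text{and, if }k\ge2,\qquad a_k\le pa_{k-1},\quad(1-\beta_k)\beta_{k-1}\le\beta_k .
\end{align}
Starting from $z_0\in\Z$ and $w_0=0$, we perform, for $k=1,\dots,K$,
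\begin{equation}\label{eq:outer}
\left\{\begin{aligned}
&y_k=(1-\beta_k)z_{k-1}+\beta_kz_0,\qquad\tilde x_k=y_k-\beta_kw_{k-1},\\
&(x_k,v_k)=\mathrm{Prox}(a_k,y_k,\tilde x_k),\\
&w_k=A_kv_k,\qquad z_k=y_k-\beta_kw_k .
\end{aligned}\right.
\end{equation}
The proximal error $e_k$ and the prediction error $h_k$ are
\begin{align}\label{eq:eh}
e_k=x_k-z_k=a_kv_k+x_k-y_k,\qquad h_k=x_k-\tilde x_k=e_k-\beta_k(w_k-w_{k-1}).
\end{align}

\begin{lemma}\label{lem:energy}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:near} hold, and that $\|e_k\|\le\sigma\max\{\|h_k\|,\beta_k\zeta\}$ for some $\zeta\ge0$ and all $k\le K$.
Put $\mathcal E=D^2+K^2A\eta+5KA^2\delta^2+K\zeta^2/2$. Then
\[
\sum_{k=1}^K\frac{\|h_k\|^2}{\beta_k^2}\le12\,\mathcal E,\qquad\text{and, if }\delta=0,\qquad\|w_K\|^2\le4\mathcal E .
\]
\end{lemma}

\begin{proof}
Translate so that $z_0=0$, and set $x_0=e_0=0$.
Let $s_0=0$ and $s_k=\max\{\|h_k\|/\beta_k,\zeta\}$.
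Define $v_k'=v_k-F(x_k)+G(x_k)$ and $w_k'=A_kv_k'$, with $v_0'=w_0'=0$.
Then $\|w_k'-w_k\|\le A\delta$. By \eqref{eq:outer},
\[
x_k=(1-\beta_k)x_{k-1}-\beta_k(w_k'-f_k),\qquad f_k=\frac{e_k-(1-\beta_k)e_{k-1}}{\beta_k}+w_k'-w_k ,
\]
and \eqref{eq:sched} gives $\|f_k\|\le\sigma(s_k+s_{k-1})+A\delta$.
The recursion for $x_k$ can be written in two ways:
\[
x_k-x_{k-1}=-\beta_k(x_{k-1}+w_k'-f_k),\qquad(1-\beta_k)(x_k-x_{k-1})=-\beta_k(x_k+w_k'-f_k).
\]
Let $V_k=\frac12\|w_k'\|^2+\ip{w_k'}{x_k}$ and $d_k=w_k'-w_{k-1}'$. Since $A_{k-1}=(1-\beta_k)A_k$,
\begin{align*}
\frac{A_{k-1}}{\beta_k}\ip{v_k'-v_{k-1}'}{x_k-x_{k-1}}
&=-\ip{w_k'}{x_k+w_k'-f_k}+\ip{w_{k-1}'}{x_{k-1}+w_k'-f_k}\\
&=V_{k-1}-V_k-\tfrac12\|d_k\|^2+\ip{d_k}{f_k}.
\end{align*}
The left side is zero for $k=1$. For $k\ge2$ it is at least $-KA\eta$, because $v_k'\in G(x_k)+\NZ(x_k)$.
Young's inequality then gives
\[
V_k+\tfrac14\|d_k\|^2\le V_{k-1}+\|f_k\|^2+KA\eta .
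\]
By \eqref{eq:eh}, $(1-\sigma)s_k\le\|d_k\|+2A\delta+\zeta$. Hence
\[
\|d_k\|^2\ge\tfrac12(1-\sigma)^2s_k^2-8A^2\delta^2-2\zeta^2,\qquad\|f_k\|^2\le3\sigma^2(s_k^2+s_{k-1}^2)+3A^2\delta^2 .
\]
As $\sigma\le1/20$, we have $(1-\sigma)^2/8-6\sigma^2\ge1/12$.
Summing over $k$ and using $V_K\ge\frac14\|w_K'\|^2-D^2$, we get $\frac14\|w_K'\|^2+\frac1{12}\sum_ks_k^2\le\mathcal E$.
\end{proof}

The next estimate uses no form of monotonicity.

\begin{lemma}\label{lem:avg}
If $\|e_k\|\le\sigma\|h_k\|$ for all $k\le K$, then the points $x_k$ with weights $\pi_k\propto a_kA_k$ satisfy $\Gamma\le D^2/A$.
\end{lemma}

\begin{proof}
Fix $u\in\Z$ and put $\lambda_k=a_k\beta_k$.
By convexity, $A_k\|y_k-u\|^2\le A_{k-1}\|z_{k-1}-u\|^2+a_kD^2$.
Substituting $y_k=z_k+\beta_kw_k$ and summing gives
\[
2\sum_ka_k\ip{w_k}{x_k-u}\le AD^2-\sum_k\lambda_k\|w_k\|^2+2\sum_ka_k\ip{w_k}{e_k}.
\]
By \eqref{eq:eh}, $\|e_k\|\le\beta_k\|w_k-w_{k-1}\|/(9p)$.
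Hence $2a_k\ip{w_k}{e_k}\le\lambda_k(3\|w_k\|^2+\|w_{k-1}\|^2)/(9p)$.
Since $w_0=0$ and $\lambda_k\le p\lambda_{k-1}$, the last term in the display is at most $\frac{3+p}{9p}\sum_k\lambda_k\|w_k\|^2$.
Thus $\sum_ka_kA_k\ip{v_k}{x_k-u}\le AD^2/2$.
Finally, $\sum_ka_kA_k\ge A^2/2$.
\end{proof}

We obtain ball steps from the Taylor model. A \emph{trial} with center $c$ and radius $r$ computes
\[
x\in\VI_{\Z\cap B(c,r)}\big(u\mapsto a\bar F(u;c)+u-y\big).
\]
The point $c\in\Z$ is interior to the ball, so the normal cone of the intersection is the sum of the two normal cones.
Hence $a(\bar F(x;c)+n_x)+x-y+\gamma(x-c)=0$ for some $n_x\in\NZ(x)$ and $\gamma\ge0$, with $\gamma=0$ if $\|x-c\|<r$.
With $v=F(x)+n_x$, the error in \eqref{eq:ball} is $E=a(F(x)-\bar F(x;c))$.
We accept the trial if
\begin{align}\label{eq:test}
a\|F(x)-\bar F(x;c)\|\le\tfrac\tau2\|x-c\|,
\end{align}
which is a residual test of the kind used in~\cite{LLL}.
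A trial costs two calls, and an accepted trial is a ball step.

\begin{algorithm}[t]
\caption{Universal Anchored Tensor Method}\label{alg:univ}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_0\in\Z$, order $p$, diameter bound $D$, accuracy $\epsilon$
\FOR{$K=1,2,4,\dots$}
\STATE Set $A=2D^2/\epsilon$ and the current radius $r=2D$
\STATE Run \eqref{eq:outer}. For each ball step, make trials with the current radius, halving it after each violation of \eqref{eq:test}. Abandon the run if it needs more than $3pK$ calls
\STATE If the run finishes and $\Gamma\le\epsilon/2$ for $\pi_k\propto a_kA_k$, return $\bar z=\sum_k\pi_kx_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:near} hold, that $\epsilon\le HD^q$, and that $\eta+2\delta D\le\epsilon/2$.
Then Algorithm~\ref{alg:univ} returns an $\epsilon$-weak solution after
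\[
\OO(\CC)=\OO\left(\Big(\frac{HD^q}\epsilon\Big)^{\frac2{3q-4}}+\frac{D^2}\epsilon\Big(H^{\frac2q}\eta^{\frac{q-2}q}+H^{\frac1{q-1}}\delta^{\frac{q-2}{q-1}}\Big)\right)
\]
calls.
\end{theorem}

\begin{proof}
Any returned point is an $\epsilon$-weak solution by \eqref{eq:cert}.
We show that the run with parameter $K$ returns whenever $K/\CC$ exceeds a constant depending on $p$.
The theorem then follows by summing the budgets $3pK$.

Put
\[
r_*=\sqrt{24/\tau}\,\max\{DK^{-3/2},\rho\},\qquad\bar r_k=r_*\beta_k/\beta_K\ge r_* .
\]
We have $a_K\le2pD^2/(\epsilon K)$. For $K\ge\CC$, both $a_KH\rho^{q-2}$ and $a_KH(DK^{-3/2})^{q-2}$ are therefore at most $2p\,\CC/K$.
Also $\eta\le H\rho^q$ and $\delta\le H\rho^{q-1}$. So, when $K/\CC$ is large enough,
\begin{align}\label{eq:good}
a_K\eta\le\rho^2,\qquad a_K\delta\le\rho,\qquad a_KH(2r_*)^{q-2}\le\tau/2 .
\end{align}

By \eqref{eq:taylor}, \eqref{eq:sched} and \eqref{eq:good}, every trial of iteration $k$ with radius at most $2\bar r_k$ is accepted.
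Since $\bar r_k$ decreases in $k$, all radii in iteration $k$ are at least $\min\{2D,\bar r_k\}$.
Moreover,
\[
a_k(\eta+2\delta t)\le\tfrac12t^2+a_K\eta+2a_K^2\delta^2\le\tfrac12t^2+3\rho^2\le\tfrac12t^2+\tfrac18\tau\bar r_k^2 .
\]
If $\bar r_k\le2D$, then Lemma~\ref{lem:prox} applies with $r=\bar r_k$.
Otherwise the radius is $2D$, the ball constraint is inactive, and Prox stops at $J=0$.
In both cases, iteration $k$ has at most $1+4\|h_k\|^2/\bar r_k^2$ accepted trials, and its last center satisfies $\|x_k-c_J\|\le\|h_k\|$.
The test \eqref{eq:test} and $\gamma_J\le\tau$ now give $\|e_k\|\le\sigma\|h_k\|$.

Apply Lemma~\ref{lem:energy} with $\zeta=0$. By $\beta_K\le p/K$ and \eqref{eq:good},
\[
\beta_K^2\mathcal E\le\frac{p^2D^2}{K^2}+pKa_K\eta+5Ka_K^2\delta^2\le(p^2+p+5)\frac{\tau Kr_*^2}{24}.
\]
The number of accepted trials is thus at most
\[
K+48\beta_K^2\mathcal E/r_*^2\le K+2\tau(p^2+p+5)K\le pK .
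\]
No halving takes the radius below $r_*\ge2DK^{-3/2}$, so at most $\frac32\log_2K\le K$ trials are rejected.
The run therefore needs at most $2(p+1)K\le3pK$ calls and is not abandoned.
Lemma~\ref{lem:avg} gives $\Gamma\le\epsilon/2$.
\end{proof}

\section{Recursive Method for Power-Type Defects}\label{sec:power}

Under Assumption~\ref{ass:power}, the defect is smaller on smaller sets.
We exploit this by computing the ball steps with the anchored iteration itself.
Nested anchoring also appears in~\cite{HZ}, where it serves to improve the rate for monotone operators.
In this section the parameters $\nu,H,\alpha,\mu$ are known.

Consider the following task.
The set $\Z$ has diameter at most $1$, and $F$ has H\"older constant $X$ and defect $Wt^\alpha$.
We must find a queried point $x$ and some $v\in F(x)+\NZ(x)$ with $\|v\|\le1$.
Let $T(X,W)$ be the least number of calls with which a deterministic method does this on all such instances.
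It is nondecreasing in both arguments.
We have $T(X,W)\le2$ for $X\le1$: take any $c\in\Z$, $x\in\VI_\Z(\bar F(\cdot;c))$ and $v=F(x)-\bar F(x;c)$.

A ball step is an instance of this task.
Indeed, restrict $u\mapsto aF(u)+u-y$ to $\Z\cap B(c,r)$, measure lengths in units of $2r$ and values in units of $\tau r/2$, and split the resulting normal vector as before.
With $C_0=2^{p+1}/\tau$, a ball step therefore costs at most
\begin{align}\label{eq:ballcost}
T\big(C_0aHr^{q-2},\ C_0a\mu r^{\alpha-2}\big)
\end{align}
calls.

\begin{lemma}\label{lem:rec}
Let $0<\alpha<4/3$, $s=(3q-4)/2$ and $\kappa=(4-3\alpha)/2$.
There is $C\ge8$, depending only on $p$, such that for every integer $K\ge1$ with $CK^2W\le1$,
\begin{align}\label{eq:rec}
T(X,W)\le CK\,T(CXK^{-s},CWK^\kappa).
\end{align}
Consequently, with $\Lambda=16C(\log_2(2Q))^{(2\ln C)/\kappa}$,
\begin{align}\label{eq:solved}
T(M^s/\Lambda,\ M^{-\kappa}/\Lambda)\le\Lambda M\qquad\text{for }1\le M\le Q .
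\end{align}
\end{lemma}

\begin{proof}
Run \eqref{eq:outer} with $A=4$, using the fixed radius $\bar r_k=\beta_k/\sqrt K$ in iteration $k$.
By \eqref{eq:sched}, $a_k\le4p/K$ and $\bar r_k\ge K^{-3/2}$, we have
\begin{align}\label{eq:sub}
a_kX\bar r_k^{\,q-2}\le4p^pXK^{-s},\qquad a_kW\bar r_k^{\,\alpha-2}\le4pWK^\kappa .
\end{align}
Since $\kappa<2$, the last quantity is at most $\tau/8$ when $C$ is large.
As $t^\alpha\le\bar r_k^{\,\alpha-2}(t^2+\bar r_k^2)$, Lemma~\ref{lem:prox} applies and gives $\|e_k\|\le\sigma\bar r_k$.
Now use Lemma~\ref{lem:energy} with $D=1$, $\eta=W$, $\delta=0$ and $\zeta=K^{-1/2}$. Then $\mathcal E\le2$.
Hence $\|v_K\|=\|w_K\|/4\le1$, which solves the task.
The number of ball steps is at most $K+4K\sum_k\|h_k\|^2/\beta_k^2\le97K$.
Together with \eqref{eq:ballcost} and \eqref{eq:sub}, this proves \eqref{eq:rec}.

For \eqref{eq:solved}, let $i_0=\lceil\log_2M\rceil$ and $i_j=i_{j-1}-\lceil\kappa i_{j-1}/2\rceil$.
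These are nonnegative integers with $i_j\le(1-\kappa/2)^ji_0$.
They first vanish at an index $J\le1+\frac2\kappa\ln\log_2(2Q)$, so $16C^J\le\Lambda$. Put
\[
X_j=C^{j-J}2^{si_j},\qquad W_j=\tfrac14C^{j-J}2^{-\kappa i_j},\qquad K_j=2^{i_{j-1}-i_j}.
\]
Then $K_j^2\le4\cdot2^{\kappa i_{j-1}}$, so $CK_j^2W_{j-1}\le1$ for $1\le j\le J$.
By \eqref{eq:rec}, $T(X_{j-1},W_{j-1})\le CK_jT(X_j,W_j)$.
Since $X_J=1$, we obtain $T(X_0,W_0)\le2C^J2^{i_0}\le\Lambda M$.
Finally, $X_0\ge M^s/\Lambda$ and $W_0\ge M^{-\kappa}/\Lambda$.
\end{proof}

\begin{theorem}\label{thm:power}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:power} hold with known parameters, that $\epsilon\le HD^q$, and that $\mu D^\alpha\le\epsilon/2$.
If $\alpha<4/3$, then a deterministic method finds an $\epsilon$-weak solution with at most $c\,\CC(\log_2(2Q))^c$ calls, where $c$ depends only on $p$ and $\alpha$.
If $\alpha\ge4/3$, then for every $\varsigma>0$, at most $c\,Q^{2/(3q-4)+\varsigma}$ calls suffice, where $c$ depends only on $p$ and $\varsigma$.
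\end{theorem}

\begin{proof}
Let $\alpha<4/3$. For an integer $K$ chosen below, put $r=2D/\sqrt K$ and $a=r^2/\epsilon$.
Starting from any $c_1\in\Z$, take $K$ ball steps $(x_k,v_k,\gamma_k)$ with center $c_k$, radius $r$ and $y=c_k$.
Set $\lambda_k=a/(1+\gamma_k)$ and $c_{k+1}=P_\Z(c_k-\lambda_kv_k)$.
By \eqref{eq:ball}, $\|\lambda_kv_k+x_k-c_k\|\le r/2$.
If $K'$ of the steps have $\gamma_k>0$, then \eqref{eq:eg} gives, for all $u\in\Z$,
\[
2\sum_k\lambda_k\ip{v_k}{x_k-u}\le D^2+Kr^2/4-K'r^2=(K/2-K')r^2 .
\]
Use the weights $\pi_k\propto\lambda_k$. If $K'\ge K/2$, then $\Gamma\le0$.
Otherwise $\sum_k\lambda_k\ge Ka/2$, so $\Gamma\le r^2/(2a)=\epsilon/2$.
By \eqref{eq:cert}, the weighted average is an $\epsilon$-weak solution.

To bound the cost, set
\[
\chi=\max\{\rho/D,\ Q^{-3/(3q-4)}\},\qquad N_0=Q\chi^{q-2},\qquad K_0=\chi N_0^{3/2},\qquad M=\frac1{\chi\sqrt{N_0}} .
\]
Then $K_0M=N_0\le\CC$.
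From $Q^{-3/(3q-4)}\le\chi\le Q^{-1/q}$ we get $K_0\ge1$ and $1\le M\le N_0\le Q$.
Direct substitution gives
\[
K_0^{q/2}M^s=Q,\qquad K_0^{\alpha/2}M^{-\kappa}=Q\chi^{q-\alpha}\ge\mu D^\alpha/\epsilon .
\]
Choose $K=\lceil(2^{p+1}C_0\Lambda)^{2/\alpha}K_0\rceil$. The two arguments in \eqref{eq:ballcost} are then
\[
2^qC_0QK^{-q/2}\le M^s/\Lambda,\qquad 2^\alpha C_0(\mu D^\alpha/\epsilon)K^{-\alpha/2}\le M^{-\kappa}/\Lambda .
\]
By \eqref{eq:solved}, the total cost is at most $K\Lambda M\le2(2^{p+1}C_0\Lambda)^{2/\alpha}\Lambda\,\CC$. This is the first claim.

If $\alpha\ge4/3$, then $F$ also has defect $\frac\epsilon2(t/D)^{\alpha'}$ on $\Z$ for every $\alpha'\in(0,4/3)$.
For that defect, $\CC\le2Q^{(2-\alpha')/(q-\alpha')}$.
The exponent tends to $2/(3q-4)$ as $\alpha'\to4/3$, uniformly in $\nu$, and the second claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

Three exponents have appeared in succession for tensor methods on general monotone VIs.
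Table~\ref{tab:disc} shows that each is optimal for a natural class of operators.
In particular, the exponent of~\cite{LLL} has a matching lower bound that needs no span condition.
By Theorem~\ref{thm:lower}(iii), this bound persists under the promise that an exact weak solution exists.

\begin{table}[t]
\caption{Optimal exponents of $1/\epsilon$ for the weak gap, from Corollary~\ref{cor:lower} and Theorem~\ref{thm:upper}, subject to \eqref{eq:regime}.}
\label{tab:disc}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccl@{}}
\toprule
Operator class & Exponent & $q=3$ & Earlier methods with this exponent\\
\midrule
$\eta\asymp\epsilon$, $\delta=0$ & $2/q$ & $2/3$ & \cite{MS,BL,Adil,LJ} for $\nu=1$; \cite{LLL}\\
$\eta=0$, $\delta\asymp\epsilon/D$ & $1/(q-1)$ & $1/2$ & \cite{ChenH} for $\nu=1$\\
$\eta=\delta=0$ & $2/(3q-4)$ & $2/5$ & \cite{HZ,XZ,JY} for $\nu=1$\\
\bottomrule
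\end{tabular}
\end{table}

For $q>2$, full acceleration requires a defect far below the target accuracy.
With a Lipschitz Jacobian, for example, $\OO(\epsilon^{-2/5})$ calls suffice exactly when $\eta=\OO(\epsilon^{9/5})$ and $\delta=\OO(\epsilon^{6/5})$.
By Corollary~\ref{cor:amplify}, a power-law guarantee with the rate $N^{-(3q-4)/2}$ must multiply $\eta$ by at least $N^2$ and $\delta D$ by at least $\sqrt N$.
At the endpoint $p=2$, $\nu=0$, the three exponents coincide, and the bound of~\cite{LLL} is optimal even for monotone operators.

Our results concern information only.
The Taylor subproblems may be nonmonotone, and we give no bound on the arithmetic needed to solve them.
The lower bounds need a dimension that is polynomial in $N$ and $D/r$, and the hard operators are not claimed to come from saddle functions.
We do not know whether saddle-point structure permits a better trade-off, or whether the extra factors in Theorem~\ref{thm:power} can be removed.

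\section{Conclusion}

We have found, up to constants, the dimension-free oracle complexity of H\"older-smooth VIs that are monotone up to an additive error or a uniform perturbation below the target accuracy.
The tensor extragradient bound $\OO(\epsilon^{-2/(p+\nu)})$ is optimal when the additive error is proportional to $\epsilon$.
For smaller errors the complexity is given by \eqref{eq:C}, and it is attained without knowledge of the smoothness or of the error.

\end{document}
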